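\documentclass[manuscript, nonacm]{acmart}

\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\algname}{\textit{Fixed-Share PCA}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\SDP}{SDP}

\begin{document}

\title{When PCA Must Collaborate: Tight Guarantees for Giving Every Item Its Share}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study whether principal component analysis (PCA) can be required to serve every item of a recommender system. Liu, Baek and Eliassi-Rad showed that PCA ignores unpopular items and memorizes popular ones. Both failures appear on the diagonal of the projection matrix, whose entries are the items' \emph{shares} of the rank budget $r$. We show that no choice of weights in their algorithm can guarantee small shares, and we therefore constrain the shares directly. Our main result is a Grothendieck-type inequality for the Schur--Horn theorem. For any data and any feasible shares of at most $1/2$, a polynomial-time algorithm, \algname{}, returns an orthogonal projection with exactly rank $r$ and exactly those shares that attains a $1-O(1/\sqrt r)$ fraction of the value of the convex relaxation. The bound does not depend on the number of items or on their popularity, and it extends to all shares and all linear objectives. The rate is optimal: the relaxation has a gap of this order, and for every fixed $r$ it is NP-hard to achieve the ratio $1-1/(30\sqrt r)$. Without orthogonality, the corresponding loss is known to be $\Theta(1/r)$.
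\end{abstract}

\maketitle

\section{Introduction}

Recommender systems decide which artists, films and products get seen, and many of them do so through a low-dimensional summary of past preferences. Dimensions are scarce, so the method that computes the summary also divides a resource among the items. In this work, we ask whether a designer can choose that division and still compute a nearly optimal summary.

PCA summarizes a preference matrix $X\in\bR^{n\times m}$, with $n$ users and $m$ items, by an orthogonal projection $P\in\bR^{m\times m}$ of rank $r$. The diagonal entries of $P$ lie in $[0,1]$ and sum to $r$. We call $P_{jj}$, also known as a leverage score, the \emph{share} of item $j$.

\paragraph{Shares and collaborative filtering.}
Liu, Baek and Eliassi-Rad~\cite{liu} found two mechanisms by which PCA is unfair to items. An unpopular item can receive a share near $0$, and then the model predicts nothing for it. A popular item can receive a share near $1$, and then the model only repeats the item's observed ratings. They proposed \emph{Item-Weighted PCA}, which up-weights unpopular items while keeping polynomial running time and a hard rank constraint. It reduces specialization in their experiments, but it makes no promise about any particular item.

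The direct remedy is to put floors and caps on the shares, or to prescribe them. The Schur--Horn theorem~\cite{horn} says that a projection with the desired shares exists, but says nothing about how well it fits the data. The usual convex relaxation accepts the $m$ new constraints, but its solution need not be a projection. We determine, up to a constant factor, how much is lost in turning it into one.

\paragraph{Contributions.}
\begin{enumerate}
\item We show that re-weighting does not control shares. If one item is liked by everyone, it can keep a share of at least $1/7$ under every choice of weights, however large the catalog.
\item We give a polynomial-time algorithm, \algname{}, that meets prescribed shares exactly with an exact rank-$r$ projection.
\begin{enumerate}
\item For every linear objective, it loses at most a $22/\sqrt s$ fraction of the range of the relaxation, where $s=\sum_j\min\{P_{jj},1-P_{jj}\}$. If no share exceeds $1/2$, then $s=r$.
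\item The analysis rests on a landscape theorem. After adding about $2k$ unconstrained ``phantom'' items, every second-order stationary point is within an $O(1/k)$ fraction of that range from the optimum.
\end{enumerate}
\item We prove that the rate $1/\sqrt r$ is optimal, both for the relaxation and, unless $\mathrm{P}=\mathrm{NP}$, for all polynomial-time algorithms.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:shares} motivates share constraints, Section~\ref{sec:algorithm} presents the algorithm, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:discussion} covers implications and limitations. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related Work}\label{sec:related}

Our question comes from the study of fairness in PCA, and our tools come from semidefinite programming and frame theory. Table~\ref{tab:comparison} lists the closest guarantees.

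\paragraph{\textbf{Fairness of PCA}}
Most work on fair PCA concerns groups of users~\cite{samadi,tanti,olfat}. The closest result is the extreme-point bound of Tantipongpipat et al.~\cite{tanti}, by which $c$ linear constraints cost $O(\sqrt c)$ extra dimensions. With one constraint per item this gives rank $r+O(\sqrt m)$, which can far exceed the budget. On the item side, the linear recommenders SLIM~\cite{slim} and EASE~\cite{ease} constrain the diagonal of the item-item matrix, but not its rank.

\paragraph{\textbf{Grothendieck Inequalities}}
For $r=1$, PCA with equal shares is the problem of maximizing a positive semidefinite (PSD) form over sign vectors. The optimal ratio there is $2/\pi$~\cite{nesterov,brs}. Over rank-$r$ PSD matrices with a fixed diagonal, Bri\"et, Oliveira and Vallentin~\cite{bov} showed that the relaxation loses $\Theta(1/r)$. Mei et al.~\cite{mei} proved an $O(1/r)$ bound for every local maximum, an approach recently extended to further semidefinite programs~\cite{landscape}. The matrices in \cite{bov,mei} need not be projections. Orthogonality constraints are treated in \cite{nrv,bks}, but without also fixing the row norms of a rectangular matrix with orthonormal columns. To our knowledge, no earlier approximation guarantee handles both constraints for general $r$.

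We take from Mei et al.\ the idea of testing the second-order condition on a projected Gaussian direction. Our hardness proof starts from the reduction of Bri\"et, Regev and Saket~\cite{brs}, in the form given by Bhattiprolu et al.~\cite{bgglt}.

\paragraph{\textbf{Projections with a Given Diagonal}}
Plane rotations construct a projection with any feasible diagonal~\cite{horn,chanli}. The Paulsen problem asks how far one must move a projection whose diagonal is already nearly constant~\cite{kllr,hm}. Mixon, Needham and Shonkwiler~\cite{mns} recently obtained the optimal bound over the complex numbers. These results bound the total displacement, which may fall entirely on the few directions that an objective rewards. We do not use them.

\begin{table}[h]
\centering
\caption{Guarantees when all shares are at most $1/2$. Each loss is measured against the method's own convex relaxation.}
\begin{tabular}{l c c c c}
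\toprule
\textbf{Method} & \textbf{Exact shares} & \textbf{Projection} & \textbf{Rank} & \textbf{Loss}\\ \midrule
Item-Weighted PCA~\cite{liu} & & \checkmark & $r$ & $0$\\
Extreme points~\cite{tanti} & \checkmark & & $r+O(\sqrt m)$ & $0$\\
Rank reduction~\cite{bov,mei} & \checkmark & & $r$ & $\Theta(1/r)$\\
Schur--Horn~\cite{horn,chanli} & \checkmark & \checkmark & $r$ & no guarantee\\
\algname{} (this work) & \checkmark & \checkmark & $r$ & $\Theta(1/\sqrt r)$\\
\bottomrule
\end{tabular}
\label{tab:comparison}
\end{table}

\section{Item Shares in PCA for Collaborative Filtering}\label{sec:shares}

In this section, we express both unfairness mechanisms through shares and then show that weights are not enough to control them.

\subsection{PCA Preliminaries}

All matrices are real, and ``projection'' means orthogonal projection. We write $\ip AB=\tr(A^TB)$ and use $\circ$ for the entrywise product. The diagonal of $A$ is $\diag(A)$, and $\Diag(d)$ is the diagonal matrix with entries $d$. Table~\ref{tab:notation} collects the remaining notation.

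\begin{table}[h]
\centering
\caption{Notation for a share vector $d\in[0,1]^m$ and a symmetric matrix $C$.}
\begin{tabular}{l l}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\ \midrule
$d(S)$ & $\sum_{j\in S}d_j$, for a set of items $S$\\
$s(S)$, $s$ & $\sum_{j\in S}\min\{d_j,1-d_j\}$, and its value on the set of all items\\
$\cP(d)$ & projections with diagonal $d$\\
$\cF(d)$ & symmetric $Y$ with $0\preceq Y\preceq I$ and $\diag(Y)=d$\\
$\SDP(C,d)$ & maximum of $\ip CY$ over $\cF(d)$\\
$R(C,d)$ & maximum minus minimum of $\ip CY$ over $\cF(d)$\\
$P'$ & $P$ with its diagonal replaced by zeros\\
\bottomrule
\end{tabular}
\label{tab:notation}
\end{table}

The model predicts the scores $XP$. Three objectives of interest amount to maximizing $\ip CP$ for a symmetric matrix $C$. Let $\Sigma=X^TX$.
\begin{enumerate}
\item Vanilla PCA minimizes $\|X-XP\|_F^2$, so $C=\Sigma$.
\item Item-Weighted PCA with weights $w\ge0$ has $C=\frac12(\Diag(w)\Sigma+\Sigma\Diag(w))$.
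\item The scores $XP'$ predict each item from the other items only, and \cite{liu} uses them to evaluate collaboration. For $P\in\cP(d)$ and $D=\Diag(d)$,
\[
\|X-XP'\|_F^2=\|X(I+D)\|_F^2-\ip{\Sigma+D\Sigma+\Sigma D}{P}.
\]
Once the shares are fixed, minimizing this error is therefore also a linear problem.
\end{enumerate}

\subsection{Two Unfairness Mechanisms, One Constraint}

Since $P^2=P$, an item with share $d_j$ satisfies
\[
\sum_{l\ne j}P_{jl}^2=d_j(1-d_j).
\]
The left side measures how strongly the other items enter the prediction for item $j$. It vanishes at $d_j=0$ and $d_j=1$, which are the extreme cases of the two mechanisms in \cite{liu}. A floor and a cap on $d_j$ exclude both. Moreover, with fixed shares the diagonal of $\Sigma$, which holds the squared item popularities, adds only a constant to the PCA objective.

Summing over items gives $s/2\le\|P'\|_F^2\le s$. Thus $s$ measures the total amount of collaboration that the shares demand.

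\subsection{Limits of Re-weighting on a Stylized Matrix}

Consider items $0,1,\dots,m-1$ and users $1,\dots,m-1$. User $j$ likes item $j$ and the blockbuster item $0$, and nothing else. Let $X$ be the binary matrix of these preferences.

\begin{proposition}\label{prop:weights}
For every nonzero $w\ge0$ and every $r\ge1$, every rank-$r$ projection that maximizes the Item-Weighted PCA objective on $X$ has $P_{00}\ge1/7$.
\end{proposition}

An equal share would be $r/m$. The blockbuster exceeds it by a factor of at least $m/(7r)$, even when its own weight is zero.

\section{Our Proposed Algorithm: Fixed-Share PCA}\label{sec:algorithm}

We first state the constrained problem and our main theorem. We then describe the algorithm and derive consequences for recommendations.

\subsection{Algorithm Description}

\subsubsection{Problem Statement.}
Given a symmetric $C\in\bR^{m\times m}$ and shares $d\in[0,1]^m$ whose sum is an integer $r$, we wish to solve
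\begin{equation}\label{eq:problem}
\max_{P\in\cP(d)}\ \ip CP .
\end{equation}
Every feasible $P$ has rank $r$, and $\SDP(C,d)$ is an upper bound. If $s=0$, the only feasible point is $\Diag(d)$, so we assume $s>0$. Exact shares can force irrational entries, so we count arithmetic operations, square roots and symmetric eigendecompositions over the reals.

\begin{theorem}\label{thm:main}
For every such $C$ and $d$, there is a projection $P\in\cP(d)$ with
\begin{equation}\label{eq:main}
\ip CP\ \ge\ \SDP(C,d)-\frac{22}{\sqrt s}\,R(C,d).
\end{equation}
For any $\delta\in(0,1)$, \algname{} deterministically finds a $P\in\cP(d)$ that satisfies \eqref{eq:main} up to an additive $\delta\|C\|_F$, in time polynomial in $m$ and $1/\delta$.
\end{theorem}

The theorem makes no assumption on the data. If $C\succeq0$, then $R(C,d)\le\SDP(C,d)$ and the approximation ratio is $1-22/\sqrt s$. The more collaboration we demand, the better the guarantee becomes.

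\subsubsection{Algorithm.}
Rescaling items to correct their shares destroys orthogonality, and restoring orthogonality changes the shares. We separate the two tasks by setting a few items aside. Let $k=5+\lceil4\sqrt s\rceil$.
\begin{enumerate}
\item \emph{Reserve.} Split the items into groups $G$ with $s(G)\ge k+3$. Run the next steps once per group and keep the best result. In each run, reserve a set $T$ consisting of that group and the items whose shares are negligibly far from $0$ or $1$.
\item \emph{Optimize.} Replace $T$ by about $2k$ \emph{phantom items}, which have no data and no share constraints. Run local search over projections, penalizing share errors on the real items.
\item \emph{Repair.} Remove the small remaining share errors by plane rotations with two more phantom items.
\item \emph{Complete.} Pad the phantom block to size $|T|$ and rotate it until its diagonal equals the shares of $T$. Then choose the signs of the coordinates in $T$.
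\end{enumerate}
Appendix~\ref{sec:proof-main} specifies each step. Step 2 is non-convex, so we need to know that local search cannot get stuck at a poor solution. Write a projection on $p$ real and $f$ phantom items as
\[
Q=\begin{pmatrix}Y&\Xi\\ \Xi^T&F\end{pmatrix},\qquad Y\in\bR^{p\times p},\quad F\in\bR^{f\times f}.
\]

\begin{definition}\label{def:stationary}
$Q$ is \emph{$\eta$-stationary} for a symmetric $C\in\bR^{p\times p}$ if there is a diagonal $\Lambda$ such that $H=C-\Lambda$ satisfies:
\begin{itemize}
\item[(S1)] $\|HY-YH\|_F\le\eta$ and $\|H\Xi\|_F\le\eta$;
\item[(S2)] $\ip H{WFW^T}-\tr(YHWW^T)\le\eta\|W\|_F^2$ for all $W\in\bR^{p\times f}$ with $\diag(W\Xi^T)=0$.
\end{itemize}
\end{definition}

These are approximate first- and second-order conditions for maximizing $\ip CY$ with $\diag(Y)$ held fixed. The second is imposed only along rotations between real and phantom items.

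\begin{theorem}\label{thm:landscape}
Let $Q$ be $\eta$-stationary for $C$, and let $d=\diag(Y)$. If $\tr F\ge k$ and $\tr(I-F)\ge k$ for some $k\ge45$, then
\[
\ip CY\ \ge\ \SDP(C,d)-\frac{40}{k-5}\,R(C,d)-O\big((p+f)^2\eta\big),
\]
where the implied constant is absolute.
\end{theorem}

Step 2 thus loses $O(1/k)$, while reserving a group loses $O(k/s)$. Our choice of $k$ balances the two.

\subsection{Guarantees for Recommendations}

A designer will often prefer to bound the shares and let the data choose within the bounds.

\begin{corollary}[Floors and caps]\label{cor:caps}
Let $0\le\ell_j\le\tau_j\le1/2$ with $\sum_j\ell_j\le r\le\sum_j\tau_j$, where $r\ge1$ is an integer. Let $\mathrm{OPT}$ be the maximum of $\|XP\|_F^2$ over rank-$r$ projections with $\ell_j\le P_{jj}\le\tau_j$ for all $j$. In time polynomial in $n$, $m$ and $1/\delta$, we can find such a projection with
\[
\|XP\|_F^2\ge(1-22/\sqrt r)\,\mathrm{OPT}-\delta\|X\|_F^2 .
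\]
\end{corollary}

Because Theorem~\ref{thm:main} holds for every objective, a single distribution over projections can serve all users at once.

\begin{corollary}[All users at once]\label{cor:lottery}
Let $\varepsilon=\min\{1,22/\sqrt s\}$. For every $Y\in\cF(d)$ there are a random $P\in\cP(d)$ and a $\tilde Y\in\cF(d)$ with $\bE P=(1-\varepsilon)Y+\varepsilon\tilde Y$. In particular, $\bE\|Px\|^2\ge(1-\varepsilon)\,x^TYx$ for every preference vector $x$.
\end{corollary}

Theorem~\ref{thm:main} is informative only for $s>484$. A simpler rounding covers the other cases when $C\succeq0$.

\begin{proposition}\label{prop:small}
Given $Y\in\cF(d)$, we can sample in polynomial time a $P\in\cP(d)$ with $\bE P\succeq Y/(16s+4)$.
\end{proposition}

Using Proposition~\ref{prop:small} for $s\le500$ and Theorem~\ref{thm:main} otherwise, problem \eqref{eq:problem} with $C\succeq0$ is approximable within an absolute constant for all ranks and all shares.

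\section{Matching Lower Bounds}\label{sec:lower}

In view of \cite{bov,mei}, one might expect the true loss to be $O(1/r)$ and Step 1 to be wasteful. This is not so.

\begin{theorem}\label{thm:lower}
Fix any rank $r\ge1$, and let $\alpha_r=1-1/(30\sqrt r)$.
\begin{enumerate}
\item[(a)] There are $m\ge2r$ and $C\succeq0$ such that, for equal shares $d_j=r/m$, every $P\in\cP(d)$ has $\ip CP<\alpha_r\SDP(C,d)$.
\item[(b)] Fix any integer $\kappa\ge1$. Given a rational matrix $X$, it is NP-hard to approximate within the factor $\alpha_r$ the maximum of $\|XP\|_F^2$ over rank-$r$ projections with all shares at most $\kappa r/m$.
\end{enumerate}
\end{theorem}

The case $\kappa=1$ is that of equal shares, and part (b) shows that loosening the caps by a constant factor does not help.

The instances explain the square root. They consist of about $\sqrt r$ hard communities of items and $r-\sqrt r$ easy ones. Each easy community is worth $1/r$ and occupies one dimension. By orthogonality, the hard communities are left with about $\sqrt r$ dimensions, which costs them $\Omega(1/\sqrt r)$. Freeing another $\sqrt r$ dimensions for them costs the same order.

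\section{Discussion}\label{sec:discussion}

\paragraph{Societal Implications of Share Guarantees}
A share constraint is a promise to an individual item. It needs no group labels, and an auditor can check it from the model alone. Its cost in reconstruction error depends on the data, and our results show that a convex program estimates this cost accurately at large rank. By Corollary~\ref{cor:lottery}, the promise is also compatible with fairness for users. Any lower bounds on the variance captured for user groups that the relaxation can meet are met in expectation, up to the factor $1-\varepsilon$.

\paragraph{Limitations of \algname{}}
Our results are theoretical, and we report no experiments. A share guarantees that other items enter an item's prediction, but not that the prediction is accurate. The constants $22$ and $1/30$ are far apart, and our guarantees are numerically weak at ranks such as $r=32$, where performance peaks in \cite{liu}. We do not know whether the ratio $2/\pi$ holds for all ranks and shares. Our running-time bound is a polynomial of high degree. Finally, the hard instances have signed entries, so non-negative data may be easier.

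\section{Conclusions}

The two known popularity mechanisms of PCA drive item shares to $0$ and to $1$. \algname{} excludes both for every item while returning a projection of exactly the required rank. When no share exceeds $1/2$, it loses an $O(1/\sqrt r)$ fraction against the convex relaxation, for any catalog size and any popularity profile. No polynomial-time algorithm achieves a better rate unless $\mathrm{P}=\mathrm{NP}$.

\appendix
\section{Proofs}\label{sec:proofs}

We use Horn's theorem~\cite{horn} in the following form. Let $A$ be symmetric with eigenvalues $\lambda_i$. Let $x$ be a vector of the same length with $\sum_ix_i=\sum_i\lambda_i$ and $\sum_i(x_i-\tau)_+\le\sum_i(\lambda_i-\tau)_+$ for all real $\tau$. Then $\diag(OAO^T)=x$ for some orthogonal $O$, which can be computed in polynomial time~\cite{chanli}. In particular, every vector with entries in $[0,1]$ and an integer sum is the diagonal of a projection.

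Call item $j$ \emph{light} if $d_j\le1/2$ and \emph{heavy} otherwise, and let $L$ be the set of light items. Flipping the signs of the coordinates in $L$ preserves positive semidefiniteness, so every $Z\succeq0$ satisfies
\begin{equation}\label{eq:split}
Z\preceq2\,(Z_{LL}\oplus Z_{L^cL^c}).
\end{equation}

\subsection{Three Lemmas}

In the first two lemmas, the sum of $d$ need not be an integer. Define
\[
\cZ(d)=\{Z:\ 0\preceq Z\preceq I,\ \diag(Z)\le d\}.
\]
If $K\succeq0$ has diagonal entries at most $1$, then $Z\mapsto K\circ Z$ maps $\cZ(d)$ into itself. Indeed, the Schur product theorem gives $0\preceq K\circ Z\preceq K\circ I\preceq I$.

\begin{lemma}[Domination]\label{lem:dominate}
For every $Z\in\cZ(d)$ there is a $Y\in\cF(d)$ with $Y-Z/4\in\cZ(d)$.
\end{lemma}
\begin{proof}
Let $Y$ be block diagonal, with
\[
Y_{LL}=\tfrac12Z_{LL}+\Diag\big(d_L-\tfrac12\diag(Z_{LL})\big),\qquad Y_{L^cL^c}=\Diag(d_{L^c}).
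\]
Both summands of $Y_{LL}$ lie between $0$ and $I/2$, so $Y\in\cF(d)$. Also $Y_{LL}\succeq Z_{LL}/2$ and $Y_{L^cL^c}\succeq I/2\succeq Z_{L^cL^c}/2$. By \eqref{eq:split}, $0\preceq Y-Z/4\preceq Y$.
\end{proof}

\begin{lemma}[Continuity]\label{lem:continuity}
For $d,d'\in[0,1]^m$, every $Y\in\cF(d)$ is within Frobenius distance $2\sum_j|d_j-d_j'|^{1/2}$ of $\cF(d')$.
\end{lemma}
\begin{proof}
Change one diagonal entry at a time. If $d_j'<d_j$, multiply row and column $j$ by $c=(d_j'/d_j)^{1/2}$. This preserves $0\preceq Y\preceq I$. Since $\|Ye_j\|^2\le d_j$, it moves $Y$ by at most $2(1-c)\sqrt{d_j}\le2(d_j-d_j')^{1/2}$. If $d_j'>d_j$, apply the same operation to $I-Y$.
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
Let $d$ have integer sum $r$, and partition the items into $S$ and $T$. Let $Q$ be a projection on $S$ and $f$ phantom items, with real block $Y$ and phantom block $F$. Suppose that $\diag(Y)=d_S$, and that $\tr F$ and $\tr(I-F)$ are both at most $s(T)$. Then we can compute in polynomial time a $P\in\cP(d)$ with $P_{SS}=Y$.
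\end{lemma}
\begin{proof}
Set $n_1=d(T)-\tr F$ and $n_0=|T|-d(T)-\tr(I-F)$. Both are non-negative, because $s(T)\le\min\{d(T),|T|-d(T)\}$. Both are integers, because $n_1=r-\tr Q$ and $n_0+n_1=|T|-f$. Hence $Q\oplus I_{n_1}\oplus0_{n_0}$ is an $m\times m$ projection. Its block on the last $|T|$ coordinates is $A=F\oplus I_{n_1}\oplus0_{n_0}$, which has trace $d(T)$ and eigenvalues $\lambda_i\in[0,1]$. It suffices to conjugate $A$ to a matrix with diagonal $d_T$.

Horn's condition holds with equality for $\tau\notin[0,1]$. For $x,\tau\in[0,1]$, let
\[
\omega(x,\tau)=x(1-\tau)-(x-\tau)_+=\min\{x(1-\tau),(1-x)\tau\}.
\]
This function vanishes at $x=0$ and $x=1$, so
\[
\sum_i\omega(\lambda_i,\tau)\le\min\{(1-\tau)\tr F,\ \tau\tr(I-F)\}
\le\min\{\tau,1-\tau\}\,s(T)\le\sum_{j\in T}\omega(d_j,\tau).
\]
Since $\sum_i\lambda_i=d(T)$, this is Horn's condition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:landscape}}

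Write $R=R(C,d)$, and let $\Delta=\SDP(C,d)-\ip CY$ be the gap that we must bound.

\paragraph{Splitting $H$.}
Let $\bar Y=I-Y$, and set
\[
H_1=YHY,\qquad H_0=\bar YH\bar Y,\qquad E=YH\bar Y.
\]
From $Q^2=Q$ we get $\Xi\Xi^T=Y\bar Y$. Thus $E=(YH-HY)\bar Y+H\Xi\Xi^T$, and (S1) gives $\|E\|_F\le2\eta$. We have the identities
\begin{equation}\label{eq:identities}
H=H_0+H_1+E+E^T,\quad YH=H_1+E,\quad H_1\bar Y=EY,\quad YH_0=\bar YE.
\end{equation}
Below, $\approx$ and $\lesssim$ denote relations that hold up to an additive $O((p+f)^2\eta)$. They arise from the right side of (S2) and from dropping the terms of \eqref{eq:identities} that contain $E$. These terms are only paired with matrices of Frobenius norm $O((p+f)^2)$.

For $\tilde Y\in\cF(d)$, the difference $\tilde Y-Y$ has zero diagonal. Therefore
\begin{equation}\label{eq:difference}
\ip C{\tilde Y-Y}=\ip H{\tilde Y-Y}\approx\ip{H_0}{\tilde Y}-\ip{H_1}{I-\tilde Y}.
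\end{equation}
Define four non-negative numbers
\[
a_\pm=\max_{Z\in\cZ(d)}\pm\ip{H_0}Z,\qquad
b_\pm=\max_{Z\in\cZ(1-d)}\mp\ip{H_1}Z,
\]
and let $x=a_++b_+$. Since $\tilde Y\in\cZ(d)$ and $I-\tilde Y\in\cZ(1-d)$, equation \eqref{eq:difference} gives $\Delta\lesssim x$.

The substitution $(Q,C,H)\mapsto(I-Q,-C,-H)$ preserves (S1), (S2), $\Delta$, $R$ and the assumptions on $F$. It exchanges $a_\pm$ with $b_\pm$, so each bound below has a mirror image.

\paragraph{The range bounds $a_-$ and $b_-$.}
Let $Z$ attain $a_-$. By Lemma~\ref{lem:dominate}, choose $\tilde Y\in\cF(d)$ with $\tilde Y-Z/4\in\cZ(d)$. Then $\ip{H_0}{\tilde Y}\le a_+-a_-/4$, and \eqref{eq:difference} gives
\[
\Delta-R\le\ip C{\tilde Y-Y}\lesssim x-a_-/4.
\]
Adding the mirror image yields
\begin{equation}\label{eq:minus}
a_-+b_-\lesssim8\,(R-\Delta+x).
\end{equation}

\paragraph{The second-order condition bounds $a_+$ and $b_+$.}
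Let $Z$ attain $a_+$, and set $B=\bar YZ\bar Y$. Since $0\preceq B\preceq\bar Y$, we have $B\in\cZ(1-d)$. Also
\[
\sqrt{B_{jj}}\le\|Z^{1/2}e_j\|+\|Z^{1/2}Ye_j\|\le2\sqrt{d_j},
\]
so $B/4\in\cZ(d)$.

For each $j$, choose a unit vector $u_j\in\bR^f$ such that row $j$ of $\Xi$ is a multiple of $u_j$. Let $g_1,\dots,g_p\in\bR^f$ be centered jointly Gaussian vectors with $\bE g_jg_l^T=B_{jl}I$. Let $W$ have rows $(I-u_ju_j^T)g_j$. Then $\diag(W\Xi^T)=0$ and $\bE\|W\|_F^2\le pf$. Taking expectations in (S2) and using \eqref{eq:identities},
\begin{equation}\label{eq:second}
\ip{H_0}{\bE\,WFW^T}\lesssim\ip{H_1}{\bE\,W(I-F)W^T}.
\end{equation}

Let $\theta_j=u_j^TFu_j\in[0,1]$ and $\bar\theta_j=1-\theta_j$, and let $\Theta$ and $\bar\Theta$ be the corresponding diagonal matrices. Define
\[
K_{jl}=(u_j^Tu_l)(u_j^TFu_l),\qquad \bar K_{jl}=(u_j^Tu_l)(u_j^T(I-F)u_l).
\]
These matrices are PSD, with diagonals $\theta$ and $\bar\theta$. Entry $(j,l)$ of $\bE\,WFW^T$ equals
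\[
B_{jl}\tr\big((I-u_ju_j^T)F(I-u_lu_l^T)\big)=B_{jl}\,(\tr F-\theta_j-\theta_l+K_{jl}).
\]
We use the identity $-\theta_j-\theta_l=\bar\theta_j\bar\theta_l-\theta_j\theta_l-1$, and we repeat the computation for $I-F$. This gives
\begin{align*}
\bE\,WFW^T&=(\tr F-1)B-\Theta B\Theta+(K+\bar\theta\bar\theta^T)\circ B,\\
\bE\,W(I-F)W^T&=\tr(I-F)\,B-\bar\Theta B-B\bar\Theta+\bar K\circ B.
\end{align*}

By \eqref{eq:identities}, $\ip{H_0}B\approx\ip{H_0}Z=a_+$. The matrices $\theta\theta^T$ and $K+\bar\theta\bar\theta^T$ are PSD with diagonal entries at most $1$, and $B/4\in\cZ(d)$. Hence
\[
\ip{H_0}{\bE\,WFW^T}\gtrsim(k-1)a_+-4a_+-4a_-.
\]
Next, $H_1B=EYZ\bar Y$, so the first three terms of $\bE\,W(I-F)W^T$ contribute only to the error. As $\bar K\circ B\in\cZ(1-d)$,
\[
\ip{H_1}{\bE\,W(I-F)W^T}\approx\ip{H_1}{\bar K\circ B}\le b_-.
\]
Thus \eqref{eq:second} gives $(k-5)a_+\lesssim4a_-+b_-$. Adding the mirror image and applying \eqref{eq:minus},
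\[
(k-5)\,x\lesssim5(a_-+b_-)\lesssim40\,(R-\Delta+x).
\]
So $(k-45)x\lesssim40(R-\Delta)$. Since $k\ge45$ and $\Delta\lesssim x$, we conclude that $(k-5)\Delta\le40R+O(k(p+f)^2\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

If $\sqrt s\le22$ or $C=0$, every $P\in\cP(d)$ satisfies \eqref{eq:main}, and Horn's theorem supplies one. Assume then that $\sqrt s>22$, and scale so that $\|C\|_F=1$. Write $R=R(C,d)$, and recall that $k=5+\lceil4\sqrt s\rceil$. We use tolerances $0<\beta\le1/(8m)$ and $0<\eta\le1$, which are fixed at the end.

\paragraph{Step 1: Reserve.}
Fill groups one item at a time, closing a group $G$ as soon as $s(G)\ge k+3$. Add any leftover items to the last closed group. When a group closes, $s(G)<k+3.5\le4.5\sqrt s$. The number of groups therefore satisfies
\[
q\ge\sqrt s/4.5-1\ge\sqrt s/6 .
\]
Let $Y^*$ attain $\SDP(C,d)$. Let $Y^G$ be $Y^*$ with the off-diagonal entries in the rows and columns of $G$ set to zero. Let $Y^{\mathrm{blk}}\in\cF(d)$ be the block-diagonal part of $Y^*$ with respect to the groups. Comparing entries shows that
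\[
\frac1q\sum_GY^G=\Big(1-\frac2q\Big)Y^*+\frac1qY^{\mathrm{blk}}+\frac1q\Diag(d).
\]
Hence some group has $\ip C{Y^G}\ge\SDP(C,d)-12R/\sqrt s$. The algorithm tries every group, so we may analyze this one.

Let $T=G\cup\{j:\min\{d_j,1-d_j\}\le\beta\}$, let $S$ be its complement, and let $p=|S|$. An item of $T\setminus G$ has $\sum_{l\ne j}(Y^*_{jl})^2\le d_j(1-d_j)\le\beta$. Setting these entries to zero as well, we obtain
\begin{equation}\label{eq:reserve}
\SDP(C_{SS},d_S)+\sum_{j\in T}C_{jj}d_j\ \ge\ \SDP(C,d)-\frac{12R}{\sqrt s}-\sqrt{2m\beta}.
\end{equation}
Also $R(C_{SS},d_S)\le R$, because $Y\oplus\Diag(d_T)\in\cF(d)$ for all $Y\in\cF(d_S)$.

\paragraph{Step 2: Optimize.}
Set
\[
r_1=\lceil d(S)\rceil+k+1,\qquad r_0=\lceil p-d(S)\rceil+k+1,\qquad f=r_0+r_1-p.
\]
Since $f\le2k+3\le|T|$, we have $p+f\le m$. For $j\in S$, let $\tilde d_j=d_j-\beta$ if $j$ is light and $\tilde d_j=d_j+\beta$ if $j$ is heavy. Over rank-$r_1$ projections $Q$ on $S$ and $f$ phantom items, we increase
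\[
\Phi(Q)=\ip{C_{SS}}Y-\frac\mu2\|\diag(Y)-\tilde d\|^2,\qquad \mu=2\sqrt m/\beta^2 .
\]
By Horn's theorem, we can start from a projection with $\diag(Y)=\tilde d$ and equal phantom shares. The first term of $\Phi$ varies by at most $\sqrt m$. Every later iterate therefore satisfies
\begin{equation}\label{eq:close}
\|\diag(Y)-\tilde d\|\le\beta .
\end{equation}

For a skew-symmetric $\Omega$, let $O_h=(I-h\Omega/2)^{-1}(I+h\Omega/2)$. This matrix is orthogonal and equals $I+h\Omega+h^2\Omega^2/2+O(h^3)$. Let $\psi(h)=\Phi(O_hQO_h^T)$. When $\|\Omega\|_F=1$, both $|\psi''|$ and $|\psi'''|$ are bounded by a number $M\ge1$ that is polynomial in $m$ and $\mu$. This holds because $\Phi$ is quadratic and $\|(I-h\Omega/2)^{-1}\|\le1$.

The value $\psi'(0)$ is linear in $\Omega$ and $\psi''(0)$ is quadratic in $\Omega$, so we can maximize each over $\|\Omega\|_F=1$. We repeat the following updates $Q\mapsto O_hQO_h^T$.
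\begin{itemize}
\item If $\psi'(0)>\eta$ for some unit $\Omega$, step with $h=\eta/M$. This gains at least $\eta^2/(2M)$.
\item Otherwise, if $\psi''(0)>\eta$ for some unit $\Omega$, choose its sign so that $\psi'(0)\ge0$ and step with $h=\eta/M$. This gains at least $\eta^3/(3M^2)$.
\end{itemize}
The total gain is at most $\sqrt m$, so the search stops within $3M^2\sqrt m/\eta^3$ steps.

We check that the final $Q$ is $\eta$-stationary, with $H=C_{SS}-\mu\Diag(\diag(Y)-\tilde d)$. Let $\hat H=H\oplus0_f$. Then $\psi'(0)=\ip{\hat HQ-Q\hat H}\Omega$, so $\|\hat HQ-Q\hat H\|_F\le\eta$. The top blocks of this commutator are $HY-YH$ and $H\Xi$, which gives (S1). For $\Omega=\left(\begin{smallmatrix}0&W\\-W^T&0\end{smallmatrix}\right)$, the real block of $O_hQO_h^T$ is
\[
Y+h\,(W\Xi^T+\Xi W^T)+h^2\big(WFW^T-\tfrac12WW^TY-\tfrac12YWW^T\big)+O(h^3).
\]
If $\diag(W\Xi^T)=0$, the first-order term has zero diagonal, and so $\psi''(0)$ is twice the left side of (S2). As $\|\Omega\|_F^2=2\|W\|_F^2$, condition (S2) follows.

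By \eqref{eq:close}, $|Y_{jj}-d_j|\le2\beta$ for all $j\in S$. Hence $\tr F=r_1-\tr Y\ge k$ and $\tr(I-F)=r_0-(p-\tr Y)\ge k$. We apply Theorem~\ref{thm:landscape} and use Lemma~\ref{lem:continuity} to pass from $\diag(Y)$ to $d_S$. Since $40/(k-5)\le10/\sqrt s$,
\begin{equation}\label{eq:optimize}
\ip{C_{SS}}Y\ \ge\ \SDP(C_{SS},d_S)-\frac{10R}{\sqrt s}-O(m\sqrt\beta+m^2\eta).
\end{equation}

\paragraph{Step 3: Repair.}
Replace $Q$ by $Q\oplus1\oplus0$, which adds a \emph{full} and an \emph{empty} phantom item. By \eqref{eq:close}, a light item $j\in S$ has a share $y\in[d_j-2\beta,d_j]$. Suppose that the full phantom has share $z\ge3/4$, and let $c$ be the entry of $Q$ that links it to $j$. A rotation by the angle $\phi\in[0,\pi/2]$ in their plane, in the appropriate direction, changes the share of $j$ to
\[
y+(z-y)\sin^2\phi+|c|\sin2\phi\ \ge\ y+\tfrac14\sin^2\phi .
\]
The share therefore equals $d_j$ at some angle with $\sin^2\phi\le8\beta$, which we find by solving a quadratic equation. The rotation moves $Q$ by $O(\sqrt\beta)$ in Frobenius norm. It lowers $z$ by at most $2\beta$ and changes no other share. Thus $z\ge1-2m\beta\ge3/4$ throughout, and we can repair all light items in turn. We repair the heavy items by applying the same procedure to $I-Q$ and the empty phantom.

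The new real block $\hat Y$ has diagonal exactly $d_S$, and $\|\hat Y-Y\|_F=O(m\sqrt\beta)$.

\paragraph{Step 4: Complete.}
The new phantom block $\hat F$ satisfies
\[
\tr\hat F=r_1+1-d(S)\le k+3,\qquad \tr(I-\hat F)=r_0+1-(p-d(S))\le k+3 .
\]
As $s(T)\ge k+3$, Lemma~\ref{lem:complete} gives $P\in\cP(d)$ with $P_{SS}=\hat Y$. Conjugating by independent uniform signs on the coordinates of $T$ keeps $P$ in $\cP(d)$ and makes its mean $\hat Y\oplus\Diag(d_T)$. We fix the signs one at a time without decreasing the conditional expectation of the objective. Then
\[
\ip CP\ge\ip{C_{SS}}{\hat Y}+\sum_{j\in T}C_{jj}d_j .
\]
Together with \eqref{eq:reserve} and \eqref{eq:optimize}, this gives
\[
\ip CP\ge\SDP(C,d)-\frac{22R}{\sqrt s}-O(m\sqrt\beta+m^2\eta).
\]
Take $\beta=c_0\delta^2/m^2$ and $\eta=c_0\delta/m^2$ for a small absolute constant $c_0$. The last term is then at most $\delta$, and the running time is polynomial. Since $\cP(d)$ is compact, letting $\delta\to0$ proves \eqref{eq:main}. \qed

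\subsection{Proof of Theorem \ref{thm:lower}}

Let $\zeta=1/(1000\sqrt r)$. Call an $N\times N$ projection $\Pi$ \emph{hard} if
\[
\|z\|_1\le(1+\zeta)\sqrt{2N/\pi}\,\|z\|_2\quad\text{for all $z$ in the range of $\Pi$.}
\]

\begin{lemma}\label{lem:hard}
Let $\Pi$ be hard, let $U\in\bR^{N\times r}$ have rows of squared norm at most $1/N$, and let $\Gamma=U^T\Pi U$. Then $1-\tr\Gamma\ge\|\Gamma\|_F^2/6-3\zeta$.
\end{lemma}
\begin{proof}
Let $\gamma=\tr\Gamma\le1$. We may assume $\gamma>0$. After rotating $\bR^r$, we may also assume that $\Gamma$ is diagonal, with entries $\gamma_i$. Let $V=\Pi U$, with rows $V_j$. For a standard Gaussian $g\in\bR^r$, let $\rho=\|Vg\|_2$, so that $\rho^2=\sum_i\gamma_ig_i^2$. Then
\begin{equation}\label{eq:gauss}
\gamma=\ip UV\le\frac1{\sqrt N}\sum_j\|V_j\|=\sqrt{\frac\pi{2N}}\ \bE\|Vg\|_1\le(1+\zeta)\,\bE\rho .
\end{equation}
Gaussian integration by parts gives $\operatorname{Cov}(\rho,\rho^2)=\sum_i\gamma_i^2\,\bE[g_i^2/\rho]$. By Jensen's inequality for the probability measure with density $g_i^2$,
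\[
\bE[g_i^2/\rho]\ge(\bE[g_i^2\rho^2])^{-1/2}=(\gamma+2\gamma_i)^{-1/2}\ge(3\gamma)^{-1/2}.
\]
Since $\operatorname{Var}(\rho^2)=2\|\Gamma\|_F^2$, the Cauchy--Schwarz inequality yields $\operatorname{Var}(\rho)\ge\|\Gamma\|_F^2/(6\gamma)$. Now square \eqref{eq:gauss}, substitute $(\bE\rho)^2=\gamma-\operatorname{Var}(\rho)$, and divide by $\gamma$:
\[
\gamma\le(1+\zeta)^2\Big(1-\frac{\|\Gamma\|_F^2}{6\gamma^2}\Big)\le1-\frac{\|\Gamma\|_F^2}6+3\zeta .\qedhere
\]
\end{proof}

\paragraph{The instance.}
Let $t=\lceil\sqrt r\rceil\le r$, and let $J$ be the projection onto the all-ones vector in $\bR^N$. For an $N\times N$ projection $\Pi$, define on $m=\kappa rN$ items
\[
C=\frac1t\,\Pi^{\oplus t}\ \oplus\ \frac1r\,J^{\oplus(r-t)}\ \oplus\ 0_{(\kappa-1)rN},
\]
where $A^{\oplus t}$ is the direct sum of $t$ copies of $A$. The cap $\kappa r/m$ equals $1/N$. Let $v=1+(r-t)/r\le2$.

\begin{lemma}\label{lem:instance}
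If $\Pi$ is hard, every rank-$r$ projection $P$ with all shares at most $1/N$ satisfies $\ip CP<v-1/(15\sqrt r)\le\alpha_rv$.
\end{lemma}
\begin{proof}
Write $P=UU^T$ with $U^TU=I_r$, and let $U_1,\dots,U_r$ be the first $r$ blocks of $N$ rows. Set $\Gamma_b=U_b^T\Pi U_b$ for $1\le b\le t$, and $\Gamma_0=\sum_{b>t}U_b^TJU_b$. Then $\sum_{b=0}^t\Gamma_b\preceq I_r$, and $\Gamma_0$ has rank at most $r-t$. The loss $\varepsilon=v-\ip CP$ equals $\varepsilon_1+\ell/r$, where
\[
\varepsilon_1=\frac1t\sum_{b=1}^t(1-\tr\Gamma_b)\ge0,\qquad \ell=r-t-\tr\Gamma_0\ge0 .
\]
Let $E$ be a projection of rank $r-t$ whose range contains that of $\Gamma_0$. Then $\sum_{b=1}^t\tr(E\Gamma_b)\le\tr E-\tr\Gamma_0=\ell$. Since $I-E$ has rank $t$,
\[
\frac1t\sum_{b=1}^t\sqrt t\,\|\Gamma_b\|_F\ \ge\ \frac1t\sum_{b=1}^t\tr\big((I-E)\Gamma_b\big)\ \ge\ 1-\varepsilon_1-\frac\ell t\ \ge\ 1-\varepsilon\sqrt r .
\]
Suppose that $\varepsilon\le1/(15\sqrt r)$. Then the average of $\|\Gamma_b\|_F^2$ over $1\le b\le t$ is at least $(14/15)^2/t$. By Lemma~\ref{lem:hard} and $t\le2\sqrt r$,
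\[
\varepsilon\ge\varepsilon_1\ge\frac{(14/15)^2}{12\sqrt r}-\frac3{1000\sqrt r}>\frac1{15\sqrt r},
\]
which is a contradiction.
\end{proof}

\paragraph{Proof of (a).}
Take $\kappa=1$. Let the rows of $V\in\bR^{N\times\nu}$ be a multiset of unit vectors that is invariant under signed permutations of the coordinates. Then $V^TV=(N/\nu)I$, so $\Pi=(\nu/N)VV^T$ is a projection with constant diagonal $\nu/N$. For a unit vector $y$ and $z=Vy$,
\[
\frac{\|z\|_1}{\sqrt N\|z\|_2}=\frac{\sqrt\nu}N\sum_j|V_j\cdot y| .
\]
For a uniform point $u$ on the sphere, $\sqrt\nu\,\bE|u\cdot y|\to\sqrt{2/\pi}$ as $\nu\to\infty$. Fix a large $\nu$, and let the rows of $V$ be a large uniform sample together with its signed permutations. The functions $u\mapsto|u\cdot y|$ are $1$-Lipschitz, so their sample averages converge uniformly in $y$. Thus we can make $\Pi$ hard.

The matrix $(\Pi/\nu)^{\oplus t}\oplus J^{\oplus(r-t)}$ lies in $\cF(d)$ and has value $v$. Lemma~\ref{lem:instance} now gives (a).

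\paragraph{Proof of (b).}
We use Theorem 3.1 of Bhattiprolu et al.~\cite{bgglt} for the $2\to1$ norm. For every fixed $\epsilon>0$, it gives a polynomial-time reduction from a 3-CNF formula to a symmetric $N\times N$ matrix $A$, which is rational by construction, such that:
\begin{itemize}
\item if the formula is satisfiable, then $Ax=x$ for some $x\in\{\pm1\}^N$;
\item otherwise, $\|Az\|_1\le(\sqrt{2/\pi}+\epsilon)\sqrt N\,\|z\|_2$ for all $z$.
\end{itemize}
Take $\epsilon\le\zeta\sqrt{2/\pi}$, and let $\Pi$ be the projection onto $\{z:Az=z\}$. It is rational and computable in polynomial time.

If the formula is satisfiable, then $(xx^T/N)^{\oplus t}\oplus J^{\oplus(r-t)}\oplus0$ is a feasible projection of value $v$. Otherwise $\Pi$ is hard, and the optimum is below $\alpha_rv$ by Lemma~\ref{lem:instance}. Finally, $rtC=rP_1+tP_2$ for two rational projections $P_1$ and $P_2$. Stacking $r$ copies of $P_1$ and $t$ copies of $P_2$ gives a rational $X$ with $\|XP\|_F^2=rt\ip CP$ for every projection $P$. \qed

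\subsection{Additional Proofs}

\subsubsection{Proposition \ref{prop:weights}}
The objective matrix has $C_{00}=(m-1)w_0$, and for $j\ge1$ it has $C_{0j}=C_{j0}=(w_0+w_j)/2$ and $C_{jj}=w_j$. All other entries are zero. Let $\lambda>0$ be its largest eigenvalue. The submatrix on $\{0,j\}$ is entrywise at least $w_j\left(\begin{smallmatrix}0&1/2\\1/2&1\end{smallmatrix}\right)$, so $\lambda\ge\frac{1+\sqrt2}2w_j\ge\frac65w_j$. For any unit eigenvector $u$ with eigenvalue $\lambda$, the eigenvalue equations give
\[
\lambda u_0^2\ge(\lambda-C_{00})u_0^2=\sum_{j\ge1}C_{0j}u_0u_j=\sum_{j\ge1}(\lambda-w_j)u_j^2\ge\frac\lambda6(1-u_0^2).
\]
Hence $u_0^2\ge1/7$. The range of an optimal projection contains such an eigenvector, so $P_{00}\ge u_0^2$. \qed

\subsubsection{Corollary \ref{cor:caps}}
Maximize $\ip\Sigma Y$ subject to $0\preceq Y\preceq I$, $\tr Y=r$ and $\ell_j\le Y_{jj}\le\tau_j$. The diagonal $d$ of a solution has $\SDP(\Sigma,d)\ge\mathrm{OPT}$ and $s=r$. By Lemma~\ref{lem:continuity}, it suffices to solve this program to inverse-polynomial accuracy and take the nearest feasible share vector. Now apply Theorem~\ref{thm:main}, using $R(\Sigma,d)\le\SDP(\Sigma,d)$ and $\|\Sigma\|_F\le\|X\|_F^2$. \qed

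\subsubsection{Corollary \ref{cor:lottery}}
The set $\operatorname{conv}\cP(d)-\varepsilon\cF(d)$ is compact and convex. By Theorem~\ref{thm:main}, the maximum of any $\ip C\cdot$ over this set is at least
\[
\SDP(C,d)-\varepsilon R(C,d)-\varepsilon\big(\SDP(C,d)-R(C,d)\big)\ \ge\ (1-\varepsilon)\ip CY .
\]
No hyperplane separates $(1-\varepsilon)Y$ from the set, so the set contains it. \qed

\subsubsection{Proposition \ref{prop:small}}
Draw $g\sim N(0,Y_{LL})$, and set $x_j=\sqrt{d_j}\,\operatorname{sign}(g_j)$ for each light item. Nesterov's inequality~\cite{nesterov} states that $\bE\,xx^T\succeq\frac2\pi Y_{LL}$.

Put each light item in its own bin, and merge two bins whenever their total share is at most $1/2$. At the end, at most one bin has share at most $1/4$, so there are at most $4s+1$ bins. Add empty bins until their number $q$ is even and $2\le q\le4s+2$. Pair the bins by a uniformly random perfect matching. The union $A$ of each pair has $\|x_A\|^2=d(A)\le1$.

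Treat each $A$ with $d(A)>0$ as a single item with share $d(A)$, and keep the heavy items as they are. Horn's theorem gives a projection with these shares. Embed it in $\bR^m$ by the isometry that sends $A$ to $\pm x_A/\|x_A\|$ and each heavy item $j$ to $\pm e_j$, with independent uniform signs. The result $P$ lies in $\cP(d)$.

Averaging over the signs leaves the blocks $x_Ax_A^T$ and $\Diag(d_{L^c})$. Two given bins are paired with probability $1/(q-1)$. Averaging over the matching therefore turns the light block into $xx^T/(q-1)$ plus a PSD matrix. Since $2/\pi\ge1/2$ and $\Diag(d_{L^c})\succeq Y_{L^cL^c}/2$, inequality \eqref{eq:split} gives
\[
\bE P\succeq\frac{Y_{LL}\oplus Y_{L^cL^c}}{2(q-1)}\succeq\frac Y{4(q-1)}\succeq\frac Y{16s+4}.
\]
\qed

\end{document}
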